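# Adaptive Distinguishing Sequences for Register Mealy Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive distinguishing sequence (ADS) identifies the unknown state of a known machine without resets. Frohme used ADSs to save resets in active automata learning and asked how to compute them for register Mealy machines. This paper answers the question for deterministic machines that copy values from an infinite domain and compare them for equality. The tester must determine the whole state, including the registers, up to equivalence and within a bounded number of steps.

For $n$ locations and at most $r$ registers per location and parameters per input, the existence of an ADS is EXPTIME-complete, and decidable in polynomial time for each fixed $r$. The worst-case depth of a shortest ADS is $n^2r^{\Theta(r)}$. Existence becomes undecidable if only some locations are candidates, if only the location is sought, if the sequence must be preset, if one reset is allowed, or if guards may use an order.

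## 1 Introduction

Active automata learning builds a model of a black-box system from tests. Many of these tests serve to find out which state an input word leads to. A discrimination tree does so with several experiments, separated by resets. An ADS does so with one experiment, in which each input depends on the earlier outputs. For finite Mealy machines, Lee and Yannakakis [LY94] decide in polynomial time whether an ADS exists and construct one of quadratic depth. ADSs are the basis of Frohme's ADT learner [Fro19] and are also used by $L^\#$ [VGRW22].

Systems that store identifiers, passwords or payloads are modeled by register Mealy machines (RMMs) [HIS+12]. Tests are a still greater burden there. In a tree-based register learner, the number of tests for one tree node can grow exponentially with the length of its suffix [DFH+24].

### 1.1 Statement of the Problem

In its outlook, [Fro19] reports that no algorithm for ADSs of RMMs is known to its author, and asks whether the structure of these machines permits better sequences.

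Running the finite algorithm on a large finite data domain gives the wrong answer. A password can be found by exhaustive search in every finite domain, but by no bounded experiment in an infinite one. A direct search through the tester's possible states of knowledge fails as well. They involve unboundedly many values and, as Chapter 5 shows, can simulate counter machines.

### 1.2 Scope of This Paper

The machine is given, deterministic and complete. It has equality guards, no constants, and does not generate values. Let $n$ be its number of locations, and let $r$ bound the registers per location and the parameters per input. The results are as follows.

1. Existence of an ADS has a finite characterization. If an ADS exists, one has depth at most $(r+1)n^2(6r)^{2r}$ and uses only $3r$ fixed values and values that the machine has output (Theorem 1).
2. The characterization can be checked, and the ADS executed, in time $(2r)^{O(r)}|\mathcal M|^{O(1)}$, where $|\mathcal M|$ is the size of the machine (Theorem 2).
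3. The problem is EXPTIME-complete, and depth $n^2r^{\Omega(r)}$ can be necessary (Theorems 3 and 4).
4. Over finite domains with at least $3r$ values, an ADS exists always or never. Its depth is bounded independently of the domain or grows at least linearly with it (Theorem 5).
5. The five variants named in the abstract are undecidable with at most three registers (Theorem 6).

These results concern the identification of one state. No bound on the resets of an entire learning run is claimed.

### 1.3 Outline

**Chapter 2** fixes notation and reviews related work. **Chapter 3** presents the characterization and the algorithm. **Chapter 4** evaluates their complexity. **Chapter 5** treats the variants, and **Chapter 6** concludes.

## 2 Preliminaries and Related Work

This chapter introduces the model and the results on which the paper builds. In all machine descriptions, an input leaves the state unchanged and produces a fixed *blank* output unless something else is specified. A state *outputs itself* if the output names its location and register contents.

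### 2.1 Running Example

A parcel locker is either $empty$ or in a state $full(x,y)$, with a code $x$ and a parcel $y$.

- $put(d,e)$ takes $empty$ to $full(d,e)$ and outputs $ok$.
- $open(d)$ takes $full(x,y)$ to $empty$. It outputs $y$ if $d=x$. Otherwise the parcel is lost.

The *helpful* locker has a further input $hint$, which outputs $x$. The *cautious* locker instead has $check(d)$, which outputs $yes$ if $d=x$. The *plain* locker has neither.

### 2.2 Formal Definitions

Fix a countably infinite set $\mathbb D$ of values.

**Definition 1 (Register Mealy machine).** *An RMM $\mathcal M$ has finite sets of locations, input actions and output actions, each with an arity. States, inputs and outputs arise by supplying these with tuples of values. The behavior is given by finitely many rules. A rule belongs to a location and an input action, and specifies*

- *a guard, which is a Boolean combination of equalities between registers and input parameters, and*
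- *an output and a successor state, whose values are copied from registers and input parameters.*

*Exactly one rule applies to each state $q$ and input $i$. It determines the output $\lambda(q,i)$ and the successor $\delta(q,i)$.*

Throughout, $r\ge1$ bounds the arities of locations and input actions, and $Q$ is the set of all states. The functions $\delta,\lambda$ extend to words. States are *equivalent*, written $p\approx q$, if they give the same outputs on all words.

Let $val(\cdot)$ denote the set of values in an object. An object is *over* $D$ if its values lie in $D$. The group of permutations of $\mathbb D$ that fix every element of $S$ is $G_S$. Two properties are immediate:

- **Renaming.** For every permutation $\pi$ of $\mathbb D$, $\delta(\pi q,\pi i)=\pi\delta(q,i)$ and $\lambda(\pi q,\pi i)=\pi\lambda(q,i)$. Hence $\pi$ preserves $\approx$.
- **Copying.** Both $\delta(q,i)$ and $\lambda(q,i)$ are over $val(q)\cup val(i)$.

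Let $Q_D$ be the set of states over $D$. For finite nonempty $D$, these states and the inputs over $D$ form a Mealy machine $\mathcal M_D$ with at most $n|D|^r$ states. The following fact is standard.

**Lemma 1 (Equivalence in finite instances).** *If $|D|\ge3r$, states of $Q_D$ are equivalent in $\mathcal M_D$ iff they are equivalent in $\mathcal M$.*

*Proof.* Suppose a word $iw$ separates $p,q\in Q_D$. Choose $\pi$ fixing the at most $2r$ values of $p,q$ such that $\pi i$ is over $D$. Either $\pi i$ separates $p,q$, or the shorter word $\pi w$ separates their successors, which lie in $Q_D$. Induction gives a separating word over $D$. The converse is trivial. ∎

### 2.3 Adaptive Distinguishing Sequences

**Definition 2 (ADS).** *An experiment is a tree of finite depth whose inner nodes carry an input and have one child per output. Running it from a state gives a trace of inputs and outputs. It separates two states if their traces differ. An ADS for $X\subseteq Q$ separates all inequivalent pairs in $X$. An ADS of $\mathcal M$ is an ADS for $Q$.*

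**Definition 3 (Valid inputs).** *An input $i$ merges $p$ and $q$ if $p\not\approx q$, $\lambda(p,i)=\lambda(q,i)$ and $\delta(p,i)\approx\delta(q,i)$. It is valid for $X$ if it merges no pair in $X$. A set is settled if all its states are equivalent.*

After the input word $w$ has produced the output word $v$, the *current set* is
$$X[w/v]=\{\delta(q,w)\mid q\in X,\ \lambda(q,w)=v\}.$$
The first input $i$ of an ADS for $X$ is valid for $X$, and its subtree for an output $o$ is an ADS for $X[i/o]$. Conversely, an experiment is an ADS if every input is valid for the current set and every final current set is settled. Indeed, two states with the same trace end in equivalent states, and validity carries this equivalence back to the start.

Validity is due to Lee and Yannakakis [LY94]. They start with all states of a finite machine in one block. A block is split whenever an input that is valid for it gives different outputs or leads into different blocks. They prove that *an ADS exists iff the final blocks are the equivalence classes, and that depth $K(K-1)/2$ then suffices for $K$ states.* They also prove that existence is PSPACE-complete for preset sequences and for subsets of states.

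Later work covers finite nondeterministic and probabilistic machines [ACY95] and finite transition systems with inputs and outputs [BV19]. For machines with data, there are learners based on tree queries [CHJS16, DFH+24] and a reset-free inference method based on homing [GVS+26]. To the author's knowledge, the decidability of ADS existence has remained open.

The closest result for registers is by Quaas and Shirmohammadi [QS17]. They show that synchronization of deterministic automata with $k$ registers is PSPACE-complete and needs only $2k+1$ values. Synchronization can be treated pair by pair, since no input makes it impossible. In state identification, an input that separates one pair may merge another.

## 3 State Identification with Unknown Data

This chapter presents the characterization and the algorithm. The idea is to confine the tester to a finite pool of values while the machine may hold any values. The tester need not identify the state with this pool. It is enough to force the output of a value outside it, because that can happen only $r$ times.

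### 3.1 Preliminaries

A *pool* is a finite set $P\subseteq\mathbb D$.

**Definition 4 (Refinement for a pool).** *Let $\sim_0$ relate all states. Put $p\sim_{j+1}q$ if $p\sim_jq$ and every input $i$ over $P$ that is valid for their $\sim_j$-class satisfies*
$$\lambda(p,i)=\lambda(q,i)\qquad\text{and}\qquad\delta(p,i)\sim_j\delta(q,i).$$

By induction, each $\sim_j$ is a $G_P$-invariant equivalence relation containing $\approx$. Put
$$N(P)=n(|P|+2r)^r.$$
If $D$ consists of $P$ and $2r$ further values, every pair of states can be renamed into $Q_D$ by $G_P$. Thus $Q$ has at most $N(P)$ orbits under $G_P$, and each $\sim_j$ is determined by its restriction to $Q_D$. The sequence therefore becomes constant after fewer than $N(P)$ steps.

Call its limit $\sim$, and call the classes of $\sim$ the *blocks* of $P$. Blocks are **stable**: an input over $P$ that is valid for a block gives one output on it and takes it into one block.

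**Definition 5 (Leaking, silent and stuck blocks).** *A word over $P$ is safe at $q$ if each of its inputs is valid for the block of the state in which it is applied. It is leaking if it is safe and its output contains a value outside $P$. A state is silent if it has no leaking word. By stability, these notions depend only on the block of $q$. A block is stuck if it is silent and not settled.*

**Lemma 2 (Symmetry of silent blocks).** *Every silent block is $G_P$-invariant.*

*Proof.* Let $\pi\in G_P$. We show $q\sim_j\pi q$ for all silent $q$ by induction on $j$. The case $j=0$ is trivial. Let $i$ over $P$ be valid for the $\sim_j$-class of $q$. Then it is valid for the block of $q$, so $\lambda(q,i)$ is over $P$ and $\delta(q,i)$ is silent. Since $\pi i=i$,
$$\lambda(\pi q,i)=\lambda(q,i),\qquad \delta(\pi q,i)=\pi\delta(q,i)\sim_j\delta(q,i).$$
Together with $q\sim_j\pi q$, this gives $q\sim_{j+1}\pi q$. ∎

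The next lemma shows that the size of the pool soon ceases to matter. Its proof is a pebble argument of the kind familiar from finite model theory [Lib04].

**Lemma 3 (Cut-off).** *If $|P|,|P'|\ge3r$, then $P$ has a stuck block iff $P'$ has one.*

*Proof.* Primes refer to $P'$. Call two tuples of states and inputs *alike* if a permutation $\pi$ maps the first to the second and
$$d\in P\iff\pi d\in P'$$
for every value $d$ of the first. Alike tuples agree on equivalence, merging and equality of outputs, and their successors are alike.

Suppose two alike tuples have at most two entries, and a state or input is appended to one. Then an entry can be appended to the other so that they remain alike. This holds because at most $3r$ values are involved, and both pools and their complements have at least that many.

We prove two statements by induction on $j$:

- (a) If $(p,q)$ and $(p',q')$ are alike, then $p\sim_jq$ iff $p'\sim'_jq'$.
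- (b) If $(q,i)$ and $(q',i')$ are alike, then $i$ is valid for the $\sim_j$-class of $q$ iff $i'$ is valid for the $\sim'_j$-class of $q'$.

Statement (a) is trivial for $j=0$. Assume it for $j$, and suppose $i$ merges $u,v$ in the class of $q$. Match $(q,i,u)$ by $(q',i',u')$. Then drop $q$ and match $(i,u,v)$ by $(i',u',v')$. By (a), $q'\sim'_ju'\sim'_jv'$, and $i'$ merges $u',v'$. By symmetry, (b) follows.

Now let $p\sim_jq$, and let $i$ witness $p\not\sim_{j+1}q$. Match $(p,q,i)$ by $(p',q',i')$. By (a) and (b), $i'$ witnesses $p'\not\sim'_{j+1}q'$. By symmetry, (a) holds for $j+1$.

Both statements thus hold for the limits. Take $p\not\approx q$ in a stuck block of $P$, and an alike pair $p',q'$. The block of $q'$ contains $p'$ and is not settled. A leaking word at $q'$ could be matched, one input at a time, by a leaking word at $q$. So this block is stuck. ∎

### 3.2 Base Algorithm

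The algorithm needs a way to reduce a current set that meets several blocks. This step is the same as in [LY94].

**Lemma 4 (Splitting words).** *If $X$ meets two blocks of $P$, there is a word over $P$ of length at most $N(P)$ such that each input is valid for the current set, and the states of $X$ agree on every output except the last, on which they do not all agree.*

*Proof.* Let $j<N(P)$ be largest such that $X$ lies in one $\sim_j$-class. We obtain length at most $j+1$ by induction. There are $p,q\in X$ with $p\not\sim_{j+1}q$. An input $i$ witnessing this is valid for the class and hence for $X$. If the states of $X$ do not all give the same output, take $i$. Otherwise $\delta(X,i)$ meets two $\sim_j$-classes. Prepend $i$ to the word for this set. ∎

**Algorithm 1: State identification**

```
P ← any 3r values;  X ← Q
while X is not settled do
    if X meets two blocks of P then
        w ← the splitting word of Lemma 4
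    else
        w ← a shortest leaking word of the block containing X
    apply w to the system and observe the output word v
    X ← X[w/v];  P ← P ∪ val(v)
return any state that is consistent with the observed trace
```

#### 3.2.1 Example

For the helpful locker, the first refinement step separates $empty$ and sorts the full states by their code. If $x\in P$, then $open(x)$ is valid for the class $\{full(x,y)\mid y\in\mathbb D\}$ and splits it completely. If $x\notin P$, the class remains a block, but $hint$ leaks $x$. Once $x$ has joined the pool, $open(x)$ finishes the experiment.

For the cautious locker, $\{full(x,y)\mid x\notin P\}$ is a block. Only $put$ and $check$ are valid for it. With values from $P$, they leave its states unchanged and give blank outputs. The block is stuck.

#### 3.2.2 Termination & Correctness

The next lemma shows that a stuck block obstructs every tester, including one who uses values outside the pool. Lemma 2 makes it possible to apply the counting argument of [LY94] to infinite blocks.

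**Lemma 5 (Stuck blocks force long experiments).** *Let $P$ have a stuck block, and let $E\supseteq P$ be a finite or infinite set with at least $2r$ values outside $P$. Every ADS for $Q_E$ whose inputs are over $E$ has depth greater than $|P|/r-1$.*

*Proof.* Let $D\subseteq E$ consist of $P$ and $2r$ further values. For a block $B$, write $B_D=B\cap Q_D$. If $B$ is stuck, Lemma 2 allows every pair in $B$ to be renamed into $B_D$ by $G_P$. Thus $B_D$ is not settled, and an input over $P$ that is valid for $B_D$ is valid for $B$.

The *weight* of a stuck block $B$ is the number of $\approx$-classes meeting $B_D$. It is at most $|Q_D|$. Call stuck blocks of maximum weight *heavy*. A set $X$ *covers* $B$ if every state of $B_D$ is equivalent to a state of $X$.

*Claim.* If $X$ covers a heavy block $B$, and $i$ over $P$ is valid for $X$, then $X[i/o]$ covers a heavy block for some output $o$ over $P$.

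The input $i$ is valid for $B_D$, and therefore for $B$. By stability it gives one output $o$ on $B$ and takes $B$ into a block $B'$. Since $B$ is silent, $o$ is over $P$ and $B'$ is silent. Moreover, $i$ takes $B_D$ into $B'_D$ and keeps inequivalent states inequivalent. Hence $B'$ is stuck and has at least the weight of $B$. By maximality the weights are equal. Every state of $B'_D$ is thus equivalent to the successor of a state of $B_D$, and hence to a state of $X[i/o]$. This proves the claim.

Suppose there is an ADS of depth $h$ with $(h+1)r\le|P|$. For $t=0,\dots,h$, we construct a trace of length $t$ over $P$ whose current set $X_t$ covers a heavy block and has an ADS of depth at most $h-t$ with inputs over $E$. Start with $X_0=Q_E$.

Let $t<h$, and let $S\subseteq P$ be the set of values in the trace. The trace belongs to some state, so $|S|\le(t+1)r$ by the copying property. Thus $|P\setminus S|\ge r$. As $X_t$ is not settled, its ADS has a first input. Some permutation of $E$ fixing $S$ turns that input into an input $i$ over $P$.

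This permutation preserves $X_t$, because it preserves $Q_E$ and fixes the trace. The renamed experiment is therefore again an ADS for $X_t$. In particular $i$ is valid, and the claim supplies $X_{t+1}=X_t[i/o]$.

Finally, $X_h$ has an ADS of depth zero and so is settled. But it covers a stuck block, a contradiction. ∎

**Theorem 1 (Existence and construction of an ADS).** *An RMM in the sense of Definition 1 has an ADS iff a pool of $3r$ values has no stuck block. In that case, Algorithm 1 is an ADS of depth at most*
$$(r+1)\,n^2(6r)^{2r}.$$

*Proof.* *Necessity:* If such a pool has a stuck block, so have arbitrarily large pools by Lemma 3. Lemma 5 with $E=\mathbb D$ then excludes every finite depth.

*Correctness:* Otherwise, by Lemma 3, no pool used by the algorithm has a stuck block. A block containing an unsettled $X$ therefore has a leaking word. Every input applied is valid for the current set, by Lemma 4 or by safety. So the algorithm is an ADS if its depth is bounded.

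*Termination:* A value added to $P$ has never been input, so it belongs to the initial state. Hence there are at most $r+1$ pools, each of size at most $4r$. For each, $N(P)\le N:=n(6r)^r$.

Every word $w$ has length at most $N$. For splitting words this is Lemma 4. The length of a shortest leaking word is $G_P$-invariant and decreases at each step along such a word. Its inputs are therefore applied in distinct orbits, of which there are at most $N$.

At the start of each iteration, the trace is over $P$, so $X$ is a union of $G_P$-orbits. An iteration that leaves $P$ unchanged applies a splitting word $w$ and observes a word $v$ over $P$. The states of $X$ that answer $v$ form a proper $G_P$-invariant subset, and $w$ maps each orbit onto one orbit. Thus the number of orbits in $X$ decreases.

For each pool there are at most $N-1$ such iterations, and at most one that enlarges the pool. The depth is at most $(r+1)N^2$. ∎

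The proofs use only that $Q$ is closed under transitions and renaming. Theorem 1 therefore also holds when the candidates are the states reachable from an initial location without registers.

## 4 Evaluation

This chapter bounds the running time, proves lower bounds, and compares the result with the finite algorithm on finite domains.

### 4.1 Base Algorithm

**Theorem 2 (Running time).** *Whether an RMM $\mathcal M$ with equality guards has an ADS is decidable in time $(2r)^{O(r)}|\mathcal M|^{O(1)}$. If it has one, Algorithm 1 can be executed within the same bound, counting operations on values as single steps.*

*Proof.* Given a pool $P$ of at most $4r$ values, let $D$ consist of $P$ and $3r$ further values. Construct $\mathcal M_D$ and compute $\approx$ on it, using Lemma 1.

For $q\in Q_D$, any two states can be renamed into $Q_D$ by a permutation fixing $P\cup val(q)$. Such a permutation preserves the $\sim_j$-class of $q$. Hence an input over $P$ is valid for that class iff it is valid for its intersection with $Q_D$.

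Inputs over $P$ do not leave $Q_D$. All relations $\sim_j$ on $Q_D$ can therefore be computed inside $\mathcal M_D$, and shortest leaking words are found by graph search. A stuck block exists iff $Q_D$ contains a silent $q$ and a state $p\sim q$ with $p\not\approx q$. All this takes time polynomial in $|\mathcal M|$ and the size of $\mathcal M_D$.

During execution, $X\cap Q_D$ is obtained by replaying the trace from all states of $Q_D$. Nothing is missed: an initial state leading to $q\in X\cap Q_D$ can be renamed into $Q_D$ while fixing $P\cup val(q)$. The tests on $X$ in Algorithm 1 and Lemma 4 concern pairs of states. Since $X$ is $G_P$-invariant, they can be made on $X\cap Q_D$. Theorem 1 bounds the number of steps. ∎

The decision procedure is thus a refinement on one finite instance with $6r$ values, of which the tester may use only half.

### 4.2 Lower Bounds

**Theorem 3 (Complexity).** *Existence of an ADS for RMMs with equality guards is EXPTIME-complete, even if every input has at most one parameter.*

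*Proof.* Membership follows from Theorem 2. It is EXPTIME-hard to decide whether a given Datalog program over the constants $0,1$ derives a given nullary goal [DEGV01].

First remove the constants. Give each predicate two further arguments $z_0,z_1$, which replace $0,1$. Guard each rule by the condition that $z_0\ne z_1$ and each variable equals one of them. Add a new nullary predicate $g$ and the rule $g\leftarrow goal(z_0,z_1)$. Over $\mathbb D$, the fact $g$ is derivable iff the original goal is.

The states of the machine are all facts over $\mathbb D$ and a state $\bot$. There are two kinds of input.

- Each program rule is an action whose parameters are its variables. If the guard holds, the body facts of this instance move to $\bot$. The head fact outputs $yes$, unless it is also a body fact.
- The input $show$ moves $g$ to $\bot$. Every other fact outputs itself.

The machine has polynomial size. Its states are pairwise inequivalent: the new rule separates $g$ from $\bot$, and $show$ separates all other pairs.

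If $g$ is derivable, apply the rule instances of a shortest derivation in order, stopping at the first $yes$. A fact is moved only after it has been a head, so a $yes$ identifies the initial state. If none occurs, the state has not moved and is not $g$. Then $show$ identifies it.

Conversely, let $w$ be the word that an ADS applies to $\bot$. Every fact must give a non-blank output on $w$. Say that it is *exposed* when it first does so. No $show$ occurs until $g$ is exposed. Up to that time, every exposed fact is the head of a rule instance whose guard holds. The body facts of that instance were exposed earlier, since otherwise they would now be in $\bot$ and never be exposed. By induction, $g$ is derivable.

To reduce the arity, add a buffer of $r$ registers. An input $push(d)$ shifts $d$ into it and outputs the value shifted out. All other actions read their parameters from the buffer. An ADS of the old machine can be simulated after $r$ pushes have revealed the buffer. Conversely, fixing the initial buffer turns an ADS of the new machine into one of the old. ∎

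The next construction encodes in registers the classical quadratic example for finite machines [Sok71, LY94].

**Theorem 4 (Depth).** *Let $n,s\ge1$, $r=2s$ and $K=ns^s$. There is an RMM with these parameters $n,r$, of size polynomial in them, that has an ADS but none of depth less than $(K-1)(K-2)/2$.*

*Proof.* The states are $\ell(\bar z,\bar x)$, with $1\le\ell\le n$ and tuples of length $s$. A state is *proper* if the entries of $\bar z$ are distinct and include all entries of $\bar x$. For fixed $\bar z$, arrange the $K$ proper states in a line, lexicographically by $(\ell,\bar x)$ with $z_1<\dots<z_s$. A guard of polynomial size expresses that two positions are consecutive. The inputs are:

- $name$, on which a proper state outputs $\bar z$ and any other state outputs itself;
- $test$, on which the first state of each line outputs $yes$;
- $swap_{\ell,\ell'}(\bar u,\bar v)$, which exchanges $\ell(\bar z,\bar u)$ and $\ell'(\bar z,\bar v)$ whenever they are proper and consecutive.

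An ADS applies $name$, then brings each candidate to the front of its line and tests it. This also shows that all states are inequivalent.

Given any ADS, fix a line and answer every test with a blank while at least two candidates remain. Only a test removes a candidate, and only the one at the front. Hence $K-1$ candidates must visit the front. Each input moves at most one candidate forward, by one place. At least $0+1+\dots+(K-2)$ inputs are needed. ∎

Together, Theorems 1 and 4 give the worst-case depth $n^2r^{\Theta(r)}$.

### 4.3 Finite Data Domains

**Theorem 5 (Trichotomy).** *For every RMM $\mathcal M$ with equality guards, exactly one of the following holds, where $D$ ranges over finite sets of at least $3r$ values.*

1. *$\mathcal M$ has an ADS, and every $\mathcal M_D$ has one of depth at most $(r+1)n^2(6r)^{2r}$.*
2. *$\mathcal M$ has no ADS, but every $\mathcal M_D$ has one. For $|D|\ge5r$, the least depth lies between $|D|/r-3$ and $n^2|D|^{2r}$.*
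3. *Neither $\mathcal M$ nor any $\mathcal M_D$ has an ADS.*

*The case can be determined within the time bound of Theorem 2.*

*Proof.* By Lemma 1, equivalence in $\mathcal M_D$ is $\approx$. If $\mathcal M$ has an ADS, start Algorithm 1 with a pool inside $D$. On states of $Q_D$ it never leaves $D$, which gives case 1.

Next, perform the refinement of Definition 4 within $Q_D$, with pool $D$. By [LY94], $\mathcal M_D$ has an ADS iff this refinement ends in $\approx$. The proof of (a) and (b) in Lemma 3 applies to two such refinements, since it matches pool values by pool values. Thus the answer is the same for all $D$, and can be computed with $|D|=3r$.

In case 2, the upper bound is that of [LY94]. For the lower bound, choose $P\subseteq D$ with $|P|=|D|-2r\ge3r$. It has a stuck block by Theorem 1 and Lemma 3. Apply Lemma 5 with $E=D$. ∎

The helpful, cautious and plain lockers realize the three cases. In case 1, the register structure removes the dependence on the domain size from both the depth and the computation. In cases 1 and 2, every finite set of states has an ADS. This is relevant to a learner, which knows the values in its access sequences.

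## 5 On the Limits of State Identification

This chapter shows that small changes to the problem make it undecidable. The first variant below corresponds to the subtree replacements of [Fro19], here for infinite sets of candidates. The fourth corresponds to its adaptive discrimination trees. *Identification with one reset* means that two experiments are run from the same unknown state, the second chosen according to the trace of the first, and that together they separate all inequivalent states.

The reductions represent a counter by a set of values, with one finite monitor per value. This is a known technique for data words; see [DL09, BL10].

A two-counter machine $C$ has instructions $t=(c,op,c')$, where $c,c'$ are control states and $op$ increments, decrements or tests for zero a counter $j\in\{1,2\}$. It *halts* if a control state $c_f$ is reachable from $c_0$ with both counters initially zero. Halting is undecidable [Min67].

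A *monitor* is a pair $(w,x)$, with a value $x$ and $w=(c,\rho)$, where $\rho\in\{0,1,2\}$. It reads inputs $t(e)$, for instructions $t$ and values $e$. It *fails* unless $t$ starts in $c$ and the following requirements hold:

- An increment of $j$ with $e=x$ requires $\rho=0$, and sets $\rho=j$.
- A decrement of $j$ with $e=x$ requires $\rho=j$, and sets $\rho=0$.
- A zero test of $j$ requires $\rho\ne j$.

If it does not fail, its control state becomes $c'$. Put $w_0=(c_0,0)$. A word is *accepting* if, for every value $x$, the monitor $(w_0,x)$ reads it without failing and ends in $c_f$.

An accepting word exists iff $C$ halts. As long as no monitor fails, the number with $\rho=j$ evolves as counter $j$ does in a legal run. Conversely, a run is encoded by choosing a value with $\rho=0$ for each increment and one with $\rho=j$ for each decrement of $j$.

Let $\mathcal B$ be the one-register RMM with states $\bot$ and $(w,b,x)$, for $b\in\{0,1\}$. On $t(e)$ it runs the monitor, keeps $b$, and moves to $\bot$ on failure. Three *closing* actions take every state to $\bot$:

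- $out$ outputs $(b,x)$ if the control state is $c_f$.
- $data$ outputs $(w,x)$.
- $peek(e)$ outputs $b$ if $e=x$.

By $data$ and $peek$, all states are inequivalent. Let $X_0$ be the set of all states $(w_0,b,x)$.

**Lemma 6 (Simulation).** *If $u$ is accepting, then $u\cdot out$ is an ADS for $X_0$. If some experiment separates $(w_0,0,x)$ from $(w_0,1,x)$ for every $x$, then $C$ halts.*

*Proof.* The first statement is immediate. For the second, all outputs before the first closing action are blank, so the experiment begins with a fixed word $u$. That closing action must separate all the pairs. Now $data$ separates none of them and $peek$ at most one. So the action is $out$, and $u$ is accepting. ∎

**Theorem 6 (Undecidable variants).** *For RMMs with equality guards, it is undecidable whether there is*

1. *an ADS for the states of two given locations (one register);*
2. *a preset distinguishing sequence, that is, one word separating all inequivalent states (one register);*
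3. *an experiment separating all states with different locations (two registers);*
4. *an identification with one reset (one register).*

*Moreover, over any linear order without a greatest element, it is undecidable whether there is*

5. *an ADS of a machine whose guards may use the order (three registers).*

*Proof.* In each case, the required experiment exists iff $C$ halts. If $C$ halts, $u$ denotes an accepting word.

*Subsets:* This is Lemma 6.

*Preset sequences:* Add to $\mathcal B$ an input $init$ that takes $(w,b,x)$ to $(w_0,b,x)$ and outputs $(w,x)$. Then $init\cdot u\cdot out$ separates all states.

Conversely, no output before the first closing action depends on $b$. As in Lemma 6, that action must be $out$ and must find every state of $X_0$ in $c_f$. The instructions since the last $init$, or since the start if there is none, form an accepting word.

*Locations:* Store the bit of $\mathcal B$ in the data. A state $w(x,y)$ behaves as $(w,0,x)$ if $x=y$, and as $(w,1,x)$ otherwise. Add states $s_0(x),s_1(x)$ and an input $mode$ on which exactly these output $yes$. For $d\ne e$, an input $go(d,e)$ takes $s_0(x)$ to $w_0(x,x)$. It takes $s_1(x)$ to $w_0(x,y)$, where $y$ is the first of $d,e$ that differs from $x$.

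If $C$ halts, apply $mode$. Continue with $go(d,e)\cdot u\cdot out$ after $yes$, and with $data$ otherwise. Conversely, the new states give equal outputs until a $go$ moves them. The rest of the experiment must separate the two bits for every $x$, so Lemma 6 applies.

*One reset:* Add to $\mathcal B$ states $s_{b,a}(x)$, with bits $b,a$, on which $mode$ outputs $yes$. On these states, $go$ leads to $(w_0,b,x)$, while $read$ outputs $a$ and leads to $\bot$. All states are inequivalent.

If $C$ halts, begin with $mode$. For an old state, apply $data$, which identifies $\bot$ or reveals $(w,x)$, then reset and apply $peek(x)$. For a new state, apply $read$, reset, and apply $go\cdot u\cdot out$.

Conversely, consider experiments on the new states. Their outputs are the same for all these states until the first $go$ or $read$. Call an experiment *reading* if $read$ comes first. Its trace then depends only on $a$. The trace of any other experiment is independent of $a$.

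If the first experiment is reading, the one that follows the answer $a=0$ must separate $s_{0,0}(x)$ from $s_{1,0}(x)$ for every $x$. If it is not reading, every second experiment must be reading in order to find $a$, so the first must separate all these pairs. Either way, Lemma 6 applies to the part after $go$.

*Order:* The states are $s_0(z)$, $s_1(z)$ and $w(z,y,x)$. Call $z$ the *clock*, and call $w(z,y,x)$ *active* if $y=z$. The inputs are as follows.

- $tick(d)$ sets the clock to $\max(z,d)$ and outputs the old clock. A state $w(z,y,x)$ with $y=d>z$ and $w\ne w_0$ gives itself as the output instead.
- $t(e)$ runs the monitor $(w,x)$ in active states. Failure leads to $s_0(z)$.
- $out$ outputs $yes$ in $s_1(z)$. It takes active states whose control state is not $c_f$ to $s_0(z)$.
- $show$ takes $s_1(z)$ to $s_0(z)$. Each state $w(z,y,x)$ outputs itself.

All states are inequivalent. If $C$ halts, use one $tick$ to learn the clock and another to raise it strictly. If a state outputs itself, stop. Otherwise all active candidates are in $w_0$, and $u\cdot out$ sends none of them to $s_0$. A $yes$ identifies $s_1$. If there is none, $show$ identifies the current state, which determines the initial one.

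Conversely, follow the branch of an ADS for a state $s_0(z_0)$. It must contain $out$, with no earlier $show$, since otherwise $s_1(z_0)$ has the same trace. Let $z^*$ be the clock at the first $out$. Let $v$ be the word of instructions applied before that $out$ while the clock equals $z^*$.

The states $w_0(z_0,z^*,x)$ are inactive until the clock reaches $z^*$. They do not output themselves at that moment, since they are in $w_0$, and no later tick before $out$ raises the clock. So they share the trace of $s_0(z_0)$ up to and including $out$, and their monitors read exactly $v$. Unless $v$ is accepting, one of them is then in $s_0(z^*)$ and is never separated from $s_0(z_0)$. Thus $C$ halts. ∎

Theorems 3 and 6 do not depend on unreachable states. One may add an initial location from which new actions load any state, together with a new action that reports this location. All old states ignore the new actions, and none of the answers changes.

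## 6 Summary and Future Work

This chapter collects the results and lists questions that remain.

### 6.1 Summary

The table compares finite Mealy machines with the deterministic RMMs of Definition 1.

| Problem | Finite machines | RMMs |
|---|---|---|
| Existence of an ADS | P | EXPTIME-complete; P for fixed $r$ |
| Worst-case depth | $\Theta(n^2)$ | $n^2r^{\Theta(r)}$ |
| ADS for given locations | PSPACE-complete | undecidable |
| Preset sequence | PSPACE-complete | undecidable |
| Identifying the location | P | undecidable |
| Identification with one reset | decidable | undecidable |
| ADS with order guards added | not applicable | undecidable |

In particular, one can decide whether state identification needs any reset, but cannot compute the least number of resets that it needs.

### 6.2 Future Work

The natural next step is a register learner that replaces its tree by an ADS of the hypothesis, with the validation of [Fro19]. Its savings remain to be analyzed and measured. Two decision problems also remain. One is ADS existence for machines that generate fresh values. The other is whether every finite set of states has an ADS when arbitrary inputs are allowed; Theorem 5 gives a decidable sufficient condition for this.
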